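# POISSON REGRESSION WITH AGGREGATED HIGH DIMENSIONAL NORMAL FEATURES: TRADING REPLICATES FOR COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Poisson regression when each of $n$ counts is a total over an area. Inside an area, the $p$ features follow a normal law with an unknown, area-specific mean and covariance, and only $m$ readings from this law are observed. We assume bounded covariances, nondegenerate sub-Gaussian means, and a bounded $k$-sparse effect that would be stably identified if the area laws were known. Two readings per area then give the rate $\sqrt{k\log(p)/n}$ as soon as $n\gtrsim k\log p$. For $k\le\sqrt p$, this is the minimax rate even when the area laws are known. The loss is nonconvex in the population, and this estimator uses an exhaustive search. We construct a polynomial-time estimator with the same rate when $n\gtrsim\{k+\min(k^3/m,\,k^4/m^2)+\log^2p\}\log p$. For $p\ge2k^2$, the term $\min(k^3/m,k^4/m^2)$ is sharp up to logarithms in the low-degree polynomial model, for a testing problem that any accurate estimator solves. For bounded $m$, we also prove the corresponding statistical query lower bound for estimation.

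**Key words and phrases:** Aggregated data, ecological bias, measurement error, non-convex optimization, Poisson regression, statistical-computational gap.

## 1. Introduction

Disease counts are usually reported by area, whereas exposures are recorded at a few places inside each area. Jiang and Ma (2022) met this situation when relating county totals of COVID-19 cases to weather. They averaged the sensors in each county, estimated one error covariance from the differences among sensors, and corrected a penalized Poisson likelihood for that error.

As they point out, however, weather does vary within a county. Differences among sensors are therefore partly differences in exposure, and these affect the count. Suppose that the rate at exposure $z$ is $\exp(\alpha_0+\beta_0^{\mathrm T}z)$, and that exposure in area $i$ has the law $N(X_i,\Sigma_i)$. The mean count is then

$$\lambda_i=\exp\left(\alpha_0+\beta_0^{\mathrm T}X_i+\tfrac12\beta_0^{\mathrm T}\Sigma_i\beta_0\right).\tag{1.1}$$

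If $\Sigma_i$ is the same in all areas, the last term joins the intercept, and we recover the classical measurement error model with replicates. We let $\Sigma_i$ vary and depend on $X_i$ in an unspecified way. Such dependence is natural, since wetter counties tend to have more variable rainfall.

Three obstacles arise. (I) A few readings cannot estimate the $p\times p$ matrix $\Sigma_i$, and pooling does not remove the bias. In an example in Section 6, the pooled correction targets zero although $\|\beta_0\|_2=1$. (II) The log mean is quadratic in $\beta_0$. In the same example, the expected negative log likelihood has a false local minimum, so an analysis based on restricted convexity is unavailable. (III) The data are indexed by two sample sizes, the number of areas $n$ and the number of readings $m$, and it is not clear what each contributes.

For (I), we show that the expected log likelihood has an unbiased estimator whenever $m\ge2$. For (II), we give a branching algorithm that produces polynomially many starting values, one of which is close to $\beta_0$. For (III), we prove lower bounds for two standard classes of algorithms.

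Our conditions are bounded parameters and covariances, nondegenerate sub-Gaussian area means, and stable identifiability when the $(X_i,\Sigma_i)$ are known. Table 1 summarizes the results.

**Table 1.** Number of areas needed for a $k$-sparse effect, up to logarithmic factors, when $p\ge 2k^2$. Sufficiency is proved for both columns. In the last column, necessity of the entries exceeding $k$ is in the restricted sense of Theorem 3.

| Readings per area | Unlimited computation | Polynomial time |
|---|---|---|
| $2\le m\le k$ | $k$ | $k^3/m$ |
| $k\le m\le k^{3/2}$ | $k$ | $k^4/m^2$ |
| $m\ge k^{3/2}$ | $k$ | $k$ |

Thus readings beyond the second do not improve the statistical rate, but they lower the computational threshold until $m$ reaches $k^{3/2}$. If all readings cost the same, the two columns recommend different designs. The first takes $m=2$ and uses about $k$ readings in total. The second takes $m\asymp k^{3/2}$ and uses about $k^{5/2}$.

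Section 2 reviews earlier work, and Section 3 defines the estimator. We establish its statistical properties in Section 4, the polynomial-time guarantee in Section 5, and the computational lower bounds in Section 6. Section 7 concludes. Proofs are in the Appendix.

## 2. Related Works

High-dimensional linear regression with classical errors is treated by Loh and Wainwright (2012) and Datta and Zou (2017). For Poisson regression with normal errors of known covariance, Jiang and Ma (2022) penalize the corrected likelihood of Nakamura (1990). They obtain the rate $\sqrt k\{\log(p)/n\}^{1/4}$ for $k\lesssim\sqrt{n/\log p}$. Jiang et al. (2023) add variable selection and tests. In all these problems the population loss is convex, and only its sample version is not.

Formula (1.1) goes back to Richardson, Stücker and Hémon (1987). Wakefield (2003) explains how dependence between area means and variances causes ecological bias. Prentice and Sheppard (1995) and Salway and Wakefield (2008) reduce this bias by sampling exposures within areas. These works concern a fixed number of features. We know of no earlier minimax theory or global computational guarantee for (1.1) in high dimensions.

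Our algorithm uses the moment relaxations of Lasserre (2001). Making quadratic forms nearly constant under a relaxation is an idea found in Barak, Kothari and Steurer (2017) and Bakshi et al. (2024). Our depth bound is the entropy argument used for online learning of quantum states (Aaronson et al. (2018)), and the branching directions come from Naor, Regev and Vidick (2014). The final refinement is hard thresholding with robust gradients (Jain, Tewari and Kar (2014); Liu, Li and Caramanis (2019)).

Computational thresholds of order $k^2$ are familiar from sparse principal components and regression (Berthet and Rigollet (2013); Kelner et al. (2024)). Higher powers occur for sparse tensors (Choo and d'Orsi (2021)). We use the low-degree method (Hopkins (2018); Kunisky, Wein and Bandeira (2019)), the correlation method of Feldman et al. (2017), and the hidden-direction idea of Diakonikolas, Kane and Stewart (2017). What is new here is an identifiable Poisson model that hides such a direction, the dependence on $m$, and an algorithm that matches this dependence over the whole model.

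## 3. Model and Estimator

The areas are independent and identically distributed. Area $i$ has an unobserved pair $(X_i,\Sigma_i)$, whose joint law is unspecified. Given this pair, $Y_i$ is Poisson with mean (1.1), and $Z_{i1},\ldots,Z_{im}$ are $N(X_i,\Sigma_i)$ vectors, independent of each other and of $Y_i$. We observe the counts and the readings, with $m\ge2$. Additional normal instrument noise with a common covariance is covered, because it changes only $\Sigma_i$ and the intercept.

Let $W_i$ and $S_i$ be the sample mean and the unbiased sample covariance of the readings. Given $(X_i,\Sigma_i)$, the variables $Y_i,W_i,S_i$ are independent. We omit $i$ for a generic area, and write

$$\theta=(\alpha,\beta^{\mathrm T})^{\mathrm T},\qquad \eta(\beta)=\beta^{\mathrm T}X+\tfrac12\beta^{\mathrm T}\Sigma\beta .$$

Define the observable loss

$$\ell(\theta)=\frac1m\sum_{j=1}^m\exp(\alpha+\beta^{\mathrm T}Z_j)-Y\left(\alpha+\beta^{\mathrm T}W+\tfrac12\beta^{\mathrm T}S\beta\right).\tag{3.1}$$

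Conditioning on $(X,\Sigma)$ gives

$$\mathcal L(\theta)\equiv E\ell(\theta)=E\left[e^{\alpha+\eta(\beta)}-Y\{\alpha+\eta(\beta)\}\right].$$

Up to a constant, this is the expected negative log likelihood of an observer who knows $(X,\Sigma)$. The covariances enter the correction through $YS$, so they are pooled with the counts as weights.

The estimator takes a finite list $\mathcal B$ of starting values. A median-of-means estimate divides a sample into blocks and returns the median of the block averages. Let $H_s$ keep the $s$ entries of a vector that are largest in absolute value and set the others to zero.

**Algorithm 1.**

*Inputs:* the data, a list $\mathcal B\subset\{\|\beta\|_2\le2\}$, and tuning values specified in Section A.2.

1. On half of the areas, estimate $\mathcal L(\alpha,\beta)$ by median of means, for $\alpha$ in a fixed grid and $\beta\in\mathcal B$. Let $\theta^0$ have the smallest estimate.
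2. Divide the other areas into $J$ batches of geometrically increasing size.
3. For $t=1,\ldots,J$, let $\widehat G_t$ be the coordinatewise median-of-means estimate of $\nabla\mathcal L(\theta^{t-1})$ from batch $t$. Set $\theta^t=H_s(\theta^{t-1}-h\widehat G_t)$.
4. Return $\widehat\theta=\theta^J$.

## 4. Statistical Properties

### 4.1. Definition and regularity conditions

For any array, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute entries. The operator and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Let $\|v\|_{(k)}=\|H_kv\|_2$ and $\mathcal K=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt k\}$. Separating the $k$ largest entries of $v$ gives

$$|u^{\mathrm T}v|\le(\|u\|_2+k^{-1/2}\|u\|_1)\|v\|_{(k)}.\tag{4.1}$$

Let $p\ge2$ and $1\le k\le p$. We use the following conditions, with a fixed $K\ge1$.

**(C1)** $E\exp\{(u^{\mathrm T}X)^2/K^2\}\le2$ for all unit vectors $u$, $\Gamma\equiv\operatorname{cov}(X)\succeq K^{-1}I$, and $0\preceq\Sigma\preceq KI$ almost surely.

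**(C2)** $|\alpha_0|\le K$, $\|\beta_0\|_2\le1$, and $\beta_0$ has at most $k$ nonzero entries.

**(C3)** $\operatorname{var}\{\eta(\beta)-\eta(\beta_0)\}\ge K^{-1}\|\beta-\beta_0\|_2^2$ whenever $\|\beta\|_2\le2$.

Condition (C1) imposes no sparsity on $\Sigma$ and no model for its dependence on $X$. Another fixed radius in (C2) is handled by rescaling the features. Condition (C3) says that different effects give different patterns of log means across areas. It does not involve the readings, and it does not imply convexity.

The procedures use $k$ and $K$. The positive constants $c$ and $C$ depend only on $K$ unless stated otherwise, and may change from line to line.

### 4.2. Statistical consistency

The loss separates $\theta_0$ from distant points and is convex near $\theta_0$. Let $\Theta=\{\theta:|\alpha|\le K+1,\ \|\beta\|_2\le2\}$.

**Lemma 1.** *Assume (C1)–(C3). On $\Theta$, the variances of $\ell(\theta)$ and of each of its partial derivatives are at most $C$, and*

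$$c\|\theta-\theta_0\|_2^2\le\mathcal L(\theta)-\mathcal L(\theta_0)\le C\|\theta-\theta_0\|_2^2 .$$

*There is $r=r(K)\in(0,1]$ such that $cI\preceq\nabla^2\mathcal L(\theta)\preceq CI$ for $\|\theta-\theta_0\|_2\le r$.*

It is therefore enough for one starting value to have a fixed accuracy.

**Lemma 2.** *Assume (C1)–(C3). There is $\epsilon_0=\epsilon_0(K)>0$ with the following property. Let $\mathcal B$ be a fixed list containing a point within $\epsilon_0$ of $\beta_0$, and let $n\ge C(k\log p+\log|\mathcal B|)$. With probability at least $1-p^{-2}$, Algorithm 1 satisfies*

$$\|\widehat\theta-\theta_0\|_2\le C\sqrt{k\log(p)/n}.\tag{4.2}$$

**Theorem 1.** *Assume (C1)–(C3), and let $m\ge2$.*

*(i) If $n\ge Ck\log p$, Algorithm 1 with a list of size at most $e^{Ck\log p}$ satisfies (4.2) with probability at least $1-p^{-1}$.*

*(ii) Suppose that $k\le\sqrt p$, $n\ge k\log p$, and $K$ exceeds an absolute constant. For every estimator, even one that observes all $(X_i,\Sigma_i)$, some law satisfying (C1)–(C3) gives $\|\widehat\beta-\beta_0\|_2\ge c\sqrt{k\log(p)/n}$ with probability at least $c$.*

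**Remark 1.** One reading is not enough. Let $p=2$, $X\sim N(0,\Gamma)$, $\Sigma=2I-\Gamma$, and $\alpha_0=-\beta_0^{\mathrm T}\Sigma\beta_0/2$. Compare

$$\Gamma=I,\quad\beta_0=(1,0)^{\mathrm T}\qquad\text{with}\qquad\Gamma=\begin{pmatrix}5/4&-1/2\\-1/2&1\end{pmatrix},\quad\beta_0=(1,1/2)^{\mathrm T}.$$

The vector $(\log\lambda,Z_1)$ has the same normal law in both cases. Hence $(Y,Z_1)$ has the same law.

## 5. Algorithmic Convergence

The list in Theorem 1 is a net of all sparse vectors. We now replace it by a list of polynomial size, built from separate areas. Put

$$N_{k,m}=\min(k^3/m,\ k^4/m^2).$$

We split the areas into a fixed number of equal groups and continue to write $n$ for the group size. This affects only constants.

### 5.1. A quadratic moment equation

Because a fixed accuracy suffices, we can replace $\log\lambda$ by a bounded function $g(Y)$ with nearly the same conditional mean. Let $V_i=W_i-W_i^*$, where the $W_i^*$ come from another group of areas. Define

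$$\widehat\Gamma=\frac1n\sum_i\left(V_iW_i^{\mathrm T}-\frac{S_i}m\right),\qquad\widehat T(A)=\frac1n\sum_iV_i\operatorname{tr}(AS_i),$$

$$\widehat R(\beta,\rho)=\frac1n\sum_iV_ig(Y_i)-\widehat\Gamma\beta-\tfrac12\widehat T(\rho).$$

Their expectations are $\Gamma$, $T(A)=\operatorname{cov}\{X,\operatorname{tr}(A\Sigma)\}$, and

$$R(\beta,\rho)=\operatorname{cov}\{X,g(Y)\}-\Gamma\beta-\tfrac12T(\rho).$$

The matrix $\rho$ stands for $\rho_0=\beta_0\beta_0^{\mathrm T}$. For a given $\rho$, let $\widetilde\beta(\rho)$ minimize $\|\widehat R(\beta,\rho)\|_{(k)}$ over $\beta\in\mathcal K$, to within $\epsilon$. This is a convex program.

**Lemma 3.** *Assume (C1) and (C2), and let $\epsilon>0$. There is a finitely supported $g$, depending only on $\epsilon$ and $K$, such that $\|R(\beta_0,\rho_0)\|_2\le\epsilon$. Fix $\rho\succeq0$ with $\operatorname{tr}\rho\le2$, and let $n\ge C(\epsilon,K)(k+\log^2p)\log p$. With probability at least $1-p^{-4}$,*

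$$\|\widehat R(\beta_0,\rho)-R(\beta_0,\rho)\|_{(k)}\le\epsilon,\qquad\sup_{u\in3\mathcal K}|u^{\mathrm T}(\widehat\Gamma-\Gamma)u|\le\epsilon.\tag{5.1}$$

*On this event, $\|\widetilde\beta(\rho)-\beta_0\|_2^2\le C\{\epsilon+\|T(\rho_0-\rho)\|_2\}$.*

Taking $\rho=0$ and applying Lemma 2 settles the case of weak dependence between means and variances.

**Corollary 1.** *Assume (C1)–(C3), and let $\|\operatorname{cov}(X,\beta_0^{\mathrm T}\Sigma\beta_0)\|_2\le c$ for a small enough $c=c(K)$. If $m\ge2$ and $n\ge C(k+\log^2p)\log p$, then the single starting value $\widetilde\beta(0)$, with $\epsilon$ a small constant, gives (4.2) with probability at least $1-p^{-1}$.*

This includes classical normal errors with replicates. In general, we must search for $\rho$.

### 5.2. A search of logarithmic depth

**Definition 1.** Let $\mathcal P$ be the set of linear functionals $\widetilde E$ on polynomials of degree at most four in $b\in\mathbb R^p$ that satisfy

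$$\widetilde E1=1,\qquad\widetilde Eq^2\ge0\ \ (\deg q\le2),\qquad\widetilde E\|b\|_2^2\le2,\qquad\widetilde E\|b\|_2^4\le2,$$

$$\|\widetilde Eb^{\otimes j}\|_1\le2k^{j/2}\ \ (1\le j\le4),\qquad\sum_{j,l}\|\widetilde E(b_jb_l\,bb^{\mathrm T})\|_*\le2k.$$

Its members are called pseudo-expectations.

The set $\mathcal P$ is convex and contains evaluation at $\beta_0$. The block diagonal matrix

$$M(\widetilde E)=\tfrac15\operatorname{diag}\left\{\widetilde E(bb^{\mathrm T}\otimes bb^{\mathrm T}),\ \widetilde Ebb^{\mathrm T},\ 5-\widetilde E\|b\|_2^4-\widetilde E\|b\|_2^2\right\}$$

is positive semidefinite with trace one. Its entropy, $-\operatorname{tr}(M\log M)$, lies between $0$ and $\log(p^2+p+1)$. For a symmetric matrix $A$, define the pseudo-variance

$$v(A)=\widetilde E(b^{\mathrm T}Ab-\widetilde Eb^{\mathrm T}Ab)^2.$$

The search uses a rule that assigns to each $\widetilde E$ a polynomial $F_{\widetilde E}$ of degree at most four. The rule will be chosen so that a small value of $F_{\widetilde E}(\beta_0)$ leads to a good starting value.

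**Algorithm 2.**

*Inputs:* a convex set $\mathcal C\subset\mathcal P$, the rule $F$, and constants $\delta,\tau\in(0,1)$.

Put $d=\tau/240$, and assign $\mathcal C$ to the root of a tree. Process each node of depth at most $8d^{-2}\log(p^2+p+1)$ as follows.

1. Find $\widetilde E$ in the node's set that maximizes the entropy to within $d^2/8$, and record it. Discard the node if the solver finds no feasible point within its time limit.
2. Find a symmetric $A$ with $\|A\|_{\rm op}\le1$ for which $v(A)$ is at least one third of its maximum over such matrices.
3. If $v(A)\ge\tau/6$, create one child for each $a$ in a $\sqrt{\tau/24}$-net of $[-1,1]$. Its added constraint is $\widetilde E'(b^{\mathrm T}Ab-a)^2\le\tau/12$.
4. Otherwise, create one child, with the added constraint $\widetilde E'F_{\widetilde E}\ge\delta$.

Step 3 guesses the value of a quadratic form at $\beta_0$. Step 4 guesses that the recorded solution is still inadequate. Each guess lowers the largest available entropy by a constant, so $O(\log p)$ guesses suffice.

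**Lemma 4.** *Assume (C2). Let $\mathcal C$ be $\mathcal P$ with at most one further convex constraint, which has a polynomial-time separation oracle and holds with a constant margin for evaluation at $\beta_0$. Suppose that $F$ is computable in polynomial time and that, for all $\widetilde E,\widetilde E'\in\mathcal C$,*

$$\widetilde E'F_{\widetilde E}\ge\delta\quad\Longrightarrow\quad\max_{\|A\|_{\rm op}\le1}\widetilde E'(b^{\mathrm T}Ab-\widetilde Eb^{\mathrm T}Ab)^2\ge\tau.\tag{5.2}$$

*Then Algorithm 2 processes at most $p^{C(\tau)}$ nodes, each in polynomial time, and records some $\widetilde E$ with $F_{\widetilde E}(\beta_0)<2\delta$.*

### 5.3. The polynomial-time estimator

Write $\beta=\widetilde Eb$ and $\rho=\widetilde Ebb^{\mathrm T}$. The choice of $F$ depends on $m$.

*Few readings, $m\le2k$.* Let $\mathcal C$ be $\mathcal P$ with the constraint $\|\widehat R(\beta,\rho)\|_{(k)}\le3\epsilon$, and set

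$$F_{\widetilde E}(b)=-(b-\beta)^{\mathrm T}\widehat T(bb^{\mathrm T}-\rho).\tag{5.3}$$

The list $\mathcal B$ consists of the recorded vectors $\beta$.

*Many readings, $m>2k$.* Orthonormal contrasts of the readings give $m-1$ conditionally independent $N(0,\Sigma_i)$ vectors. Divide them into two sets of size at least $m/4$, with average outer products $S_i^{(1)}$ and $S_i^{(2)}$. Let $\mathcal C=\mathcal P$, and set

$$F_{\widetilde E}(b)=\frac1n\sum_i\operatorname{tr}\{(bb^{\mathrm T}-\rho)S_i^{(1)}\}\operatorname{tr}\{(bb^{\mathrm T}-\rho)S_i^{(2)}\}.\tag{5.4}$$

The list consists of the vectors $\widetilde\beta(\rho)$ for the recorded $\rho$, computed from fresh areas.

The within-area noise contributes errors of order $k^{3/2}\sqrt{\log(p)/(nm)}$ to (5.3) and $k^2\sqrt{\log(p)/(nm^2)}+k\sqrt{\log(p)/(nm)}$ to (5.4). This is the origin of $N_{k,m}$.

**Lemma 5.** *Assume (C1) and (C2), let $m\ge2$, and fix $\epsilon_0>0$. There are constants $\epsilon,\delta,\tau,C$, depending only on $K$ and $\epsilon_0$, such that the following holds if*

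$$n\ge C(k+N_{k,m}+\log^2p)\log p.\tag{5.5}$$

*The list $\mathcal B$ has at most $p^C$ members and is computed in polynomial time. With probability at least $1-p^{-2}$, it contains a point within $\epsilon_0$ of $\beta_0$.*

Identifiability is not needed for Lemma 5. It is used only to choose from the list and to refine the choice.

**Theorem 2.** *Assume (C1)–(C3), let $m\ge2$, and let (5.5) hold with a large enough $C=C(K)$. Algorithm 1, applied to the list above, satisfies*

$$\|\widehat\theta-\theta_0\|_2\le C\sqrt{k\log(p)/n}$$

*with probability at least $1-p^{-1}$. The running time is polynomial in $n$, $m$, and $p$, with a degree that depends only on $K$.*

For $m\ge k^{3/2}$ and $k\ge\log^2p$, the sample size requirement is that of Theorem 1. The number of readings may still be far smaller than $p$.

## 6. Computational Lower Bounds

We construct a model in which a higher mean exposure is exactly offset by a lower variance. Let $v$ have $k$ entries equal to $k^{-1/2}$ and all others zero. In each area, independently draw $x$ uniformly from $\{-1,1\}$, $\sigma$ uniformly from $\{3,4\}$, and $G\sim N(0,I)$. Let $P_v$ be the model with

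$$X=xv+(I-vv^{\mathrm T})G,\qquad\Sigma=\sigma I-2xvv^{\mathrm T},\qquad\alpha_0=0,\qquad\beta_0=v.\tag{6.1}$$

Then $\log\lambda=\sigma/2$. The variation in $\sigma$ identifies the effect, but it favors no direction.

**Lemma 6.** *The model $P_v$ satisfies (C1)–(C3) with an absolute constant $K$. The loss $\mathcal L$ has a strict local minimum with $\beta=0$. The pooled corrected loss*

$$E\left\{\exp\left(\alpha+\beta^{\mathrm T}W-\tfrac12\beta^{\mathrm T}\Omega\beta\right)-Y(\alpha+\beta^{\mathrm T}W)\right\},\qquad\Omega=E\Sigma/m,$$

*is minimized only when $\beta=0$.*

Let $P$ be the law of the sample when $v$ is drawn once, uniformly. Let $Q$ be the law obtained from $X=G$, $\Sigma=\sigma I$, and $Y\sim\text{Poisson}(e^{\sigma/2})$.

A statistical query algorithm does not see the sample. It adaptively chooses functions of one area's data with values in $[-1,1]$. It receives their expectations with arbitrary errors of size at most $n^{-1/2}$.

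**Theorem 3.** *Let $p\ge2k^2$ and $m\ge2$. Let $D\ge1$ be an integer with $nD^4\le cN_{k,m}$. Here $c$ and $C$ are absolute constants.*

*(i) Let $f\in L^2(Q)$ be a polynomial of degree at most $D$ in the readings, whose coefficients are arbitrary functions of the counts. Then*

$$|E_Pf-E_Qf|\le C\left(\frac{nD^4}{N_{k,m}}\right)^{1/2}\{\operatorname{var}_Q(f)\}^{1/2}.$$

*(ii) Suppose that an estimator satisfies $\|\widehat\beta-v\|_2\le1/2$ with probability at least $1-\epsilon$ under every $P_v$. With $n'$ further areas and polynomial extra time, it gives a test of $Q$ against $P$ whose error probabilities sum to at most $\epsilon+C/n'$.*

*(iii) A statistical query algorithm that satisfies $\|\widehat\beta-v\|_2\le1/2$ with probability at least $1/2$ under every $P_v$ needs at least $k^D/(nC^m)$ queries.*

Take $D=\lceil\log^2p\rceil$ and $n\le N_{k,m}/\log^9p$, with $p\to\infty$. By (i), no polynomial of degree $D$ separates $P$ from $Q$. By (ii), a consistent estimator would distinguish them. This is the usual low-degree evidence of hardness, and it matches Theorem 2 up to logarithms. It is not a lower bound for all polynomial-time algorithms.

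Part (iii) concerns estimation directly. Let $m$ be bounded, let $p$ be polynomial in $k$, and let $n\le k^{3-a}$ for a fixed $a>0$. Then more than polynomially many queries are needed.

## 7. Conclusion

Under normal within-area variation and Conditions (C1)–(C3), aggregation with two readings per area costs only a constant factor in the minimax rate, relative to knowing the area laws. When area means and variances are weakly correlated, one convex program followed by thresholded gradient steps attains this rate. Otherwise, polynomial time suffices with about $k+\min(k^3/m,k^4/m^2)$ areas, and the low-degree bound indicates that no smaller order will do.

The degree of the running time in Theorem 2 is large, so the theorem locates a threshold and does not provide a practical general method. Faster searches, non-normal area laws, and hardness reductions from standard conjectures remain open.

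## Appendix: Proofs

We use three concentration results for $n$ independent and identically distributed summands.

**(F1)** If the variance is at most $C$, $t\ge1$, and $n\ge Ct$, then median of means with order $t$ blocks has error at most $C\sqrt{t/n}$ with probability at least $1-e^{-t}$ (Lugosi and Mendelson (2019, Theorem 2)).

**(F2)** If the summands $\xi$ are centered and $E\exp\sqrt{|\xi|/C}\le2$, their average is at most $C(\sqrt{t/n}+t^2/n)$ in absolute value, with probability at least $1-2e^{-t}$ (Kuchibhotla and Chakrabortty (2022, Theorem 3.1)). This covers centered products of two sub-exponential variables.

**(F3)** If the summands $\Xi$ are centered symmetric matrices of order $d$ with $E\|\Xi\|_{\rm op}^q\le q!C^q$ for $q\ge2$, their average has operator norm at most $C(\sqrt{t/n}+t/n)$ with probability at least $1-2de^{-t}$ (Tropp (2012, Theorem 6.2)).

When $n\ge\log^3p$, (F2) and (F3) give the bound $C\sqrt{\log(p)/n}$ simultaneously for polynomially many averages of polynomial order, outside an event of probability $p^{-10}$.

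Under (C1), the vectors $Z_j$, $W$, and $V$ are sub-Gaussian. For unit vectors $u$ and $w$, the variables $u^{\mathrm T}Sw$ and $\sqrt m\,u^{\mathrm T}(S-\Sigma)w$ have bounded sub-exponential norms. The same holds for $S^{(1)}$ and $S^{(2)}$.

### A.1. Proof of Lemma 1

The variable $\log\lambda$ is sub-Gaussian. Hence $Y$, $\lambda$, and $\lambda^{-1}$ have bounded moments of each fixed order. Hölder's inequality gives the variance bounds. It also shows that the directional derivatives of $\mathcal L$ up to order three are bounded on $\Theta$.

Put $t=\|\theta-\theta_0\|_2$ and $\xi=\alpha-\alpha_0+\eta(\beta)-\eta(\beta_0)$. The sub-Gaussian norm of $\xi$ is at most $Ct$. By (C3),

$$E\xi^2\ge K^{-1}\|\beta-\beta_0\|_2^2+(|\alpha-\alpha_0|-C\|\beta-\beta_0\|_2)_+^2\ge ct^2.$$

We have $\mathcal L(\theta)-\mathcal L(\theta_0)=E\{\lambda(e^\xi-1-\xi)\}$, and

$$\tfrac12\xi^2e^{-|\xi|}\le e^\xi-1-\xi\le\tfrac12\xi^2e^{|\xi|}.$$

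This gives the upper bound. The lower bound follows from

$$c^2t^4\le(E\xi^2)^2\le E(\lambda\xi^2e^{-|\xi|})\,E(\lambda^{-1}\xi^2e^{|\xi|})\le Ct^2\{\mathcal L(\theta)-\mathcal L(\theta_0)\}.$$

The unit ball around $\theta_0$ lies in $\Theta$. Thus $\nabla\mathcal L(\theta_0)=0$ and $\nabla^2\mathcal L(\theta_0)\succeq cI$. The bound on third derivatives extends this Hessian bound to a ball of fixed radius. ∎

### A.2. Proof of Lemma 2

Use an $\epsilon_0$-net of $[-K,K]$ for the intercept. By (F1), all estimates in Step 1 have error at most $\epsilon_0^2$, outside an event of probability $p^{-3}$. Lemma 1 then gives $\|\theta^0-\theta_0\|_2^2\le C\epsilon_0^2$. Choose $\epsilon_0$ so that this is at most $r^2$.

By Lemma 1, there are constants $h>0$ and $q_0\in(0,1)$ such that

$$\|\theta-h\nabla\mathcal L(\theta)-\theta_0\|_2\le q_0\|\theta-\theta_0\|_2\qquad\text{if }\|\theta-\theta_0\|_2\le r.$$

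Put $s_0=k+1$. Choose $s$ between $s_0$ and $Ck$ so that $q\equiv q_0(1+\sqrt{s_0/s})<1$. If $s\ge p+1$, no thresholding takes place.

For a vector $z$, let $U$ be the union of the coordinates kept by $H_s$ and the support of $\theta_0$. Suppose that $j$ coordinates of $U$ are discarded, where $1\le j\le s_0$. They are the smallest in $U$, and $z_U-\theta_0$ agrees with $z$ in at least $s+j-s_0$ coordinates of $U$. Therefore

$$\|H_sz-z_U\|_2^2\le\frac j{s+j-s_0}\|z_U-\theta_0\|_2^2\le\frac{s_0}s\|z_U-\theta_0\|_2^2.$$

If none is discarded, the left side is zero. Let $e_t=\|\theta^t-\theta_0\|_2$. Whenever $e_{t-1}\le r$, it follows that

$$e_t\le qe_{t-1}+C\sqrt k\,\|\widehat G_t-\nabla\mathcal L(\theta^{t-1})\|_{\max}.\tag{A.1}$$

Put $\nu=n/(k\log p)$ and $J=\lceil\log\nu/\{2\log(1/q)\}\rceil$. Give batch $t$ the size $\lfloor(1-q)q^{J-t}n/2\rfloor$, which is at least $c\sqrt\nu\,k\log p$. Apply (F1) conditionally on the earlier batches, with confidence parameter $C(\log p+J-t)$. Outside an event of total probability $p^{-3}$, the last term of (A.1) is at most

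$$C\left(\frac{1+J-t}{\nu q^{J-t}}\right)^{1/2}\le C\left(\frac{1+\log\nu}{\sqrt\nu}\right)^{1/2}$$

for every $t$ with $e_{t-1}\le r$. For large $\nu$, this is at most $(1-q)r$, so $e_t\le r$ throughout. Iterating (A.1) gives

$$e_J\le q^Jr+C\nu^{-1/2}\sum_{j\ge0}q^{j/2}\sqrt{1+j}\le C\nu^{-1/2}.\qquad∎$$

### A.3. Proof of Theorem 1

The $k$-sparse vectors in the unit ball have an $\epsilon_0$-net of size at most $\binom pk(1+2/\epsilon_0)^k$. Lemma 2 gives (i).

For (ii), take $X\sim N(0,I)$, $\Sigma=0$, and $\alpha_0=0$. The sparse Varshamov–Gilbert construction gives $B\ge2$ unit $k$-sparse vectors at mutual distance at least $c$, with $\log B\ge ck\log p$ (Raskutti, Wainwright and Yu (2011)). Multiply them by $t=c'\sqrt{k\log(p)/n}$.

The Kullback–Leibler divergence of each resulting sample law from the law with $\beta_0=0$ is $nE(\lambda\log\lambda-\lambda+1)\le Cnt^2$. For small $c'$, this is at most $(\log B)/16$. Fano's inequality, in the form of Tsybakov (2009, Theorem 2.5), completes the proof. ∎

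### A.4. Proof of Lemma 3

The functions $e^{-\lambda}\lambda^y$, $y=0,1,\ldots$, span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has a Laplace transform whose derivatives of all orders vanish at one, so the measure is zero.

Choose a continuous function $\phi$ with compact support in $(0,\infty)$, such that $|\phi(\lambda)|\le|\log\lambda|$ everywhere and $\phi(\lambda)=\log\lambda$ for $|\log\lambda|\le B$. By density, some finitely supported $g$ makes $E\{g(Y)\mid\lambda\}$ uniformly close to $\phi(\lambda)$. The sub-Gaussian norm of $\log\lambda$ is at most $C$. Taking $B$ large therefore makes

$$E\left[E\{g(Y)\mid\lambda\}-\log\lambda\right]^2$$

as small as desired, uniformly over the model. The first claim follows, because

$$R(\beta_0,\rho_0)=\operatorname{cov}\left[X,\ E\{g(Y)\mid\lambda\}-\log\lambda\right].$$

Apply (F2) to each coordinate of $\widehat R(\beta_0,\rho)$, and use $\|\cdot\|_{(k)}\le\sqrt k\|\cdot\|_{\max}$. This proves the first part of (5.1).

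Bernstein's inequality and a net of size $e^{Ck\log p}$ give $|u^{\mathrm T}(\widehat\Gamma-\Gamma)w|\le\epsilon/36$ for all unit $k$-sparse $u$ and $w$, outside an event of probability $p^{-10}$. Two applications of (4.1) give the second part.

On this event,

$$\|\widehat R(\beta_0,\rho)\|_{(k)}\le t\equiv2\epsilon+\tfrac12\|T(\rho_0-\rho)\|_2.$$

Thus $u=\widetilde\beta(\rho)-\beta_0\in2\mathcal K$ satisfies $\|\widehat\Gamma u\|_{(k)}\le2t+\epsilon$. By (C1) and (4.1),

$$K^{-1}\|u\|_2^2\le u^{\mathrm T}\widehat\Gamma u+\epsilon\le4(2t+\epsilon)+\epsilon.\qquad∎$$

### A.5. Proof of Lemma 4

*Finding a direction.* Given a real bilinear form on square matrices, Naor, Regev and Vidick (2014, Theorem 1 and Remark 2) find in polynomial time two orthogonal matrices at which the form is at least one third of its maximum over orthogonal pairs.

Apply this result to the pseudo-covariance of $b^{\mathrm T}A_1b$ and $b^{\mathrm T}A_2b$. The form is positive semidefinite, and the convex hull of the orthogonal matrices is the operator norm unit ball. Its maximum is therefore the maximum of $v$. By the Cauchy–Schwarz inequality, one of the two returned matrices attains a third of this maximum. Symmetrizing that matrix completes Step 2.

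*Children are far from the recorded solution.* Write $M=M(\widetilde E)$ and $M'=M(\widetilde E')$. Expanding the square shows that

$$|(\widetilde E-\widetilde E')(b^{\mathrm T}Ab-a)^2|\le20\|M-M'\|_*\qquad\text{if }\|A\|_{\rm op}\le1,\ |a|\le2.\tag{A.2}$$

Let $\widetilde E'$ belong to a child of the node that recorded $\widetilde E$. In Step 3, the left side of (A.2) is at least $\tau/6-\tau/12$.

In Step 4, every $A$ in the unit ball has $v(A)<\tau/2$. Take $A$ from (5.2) and $a=\widetilde Eb^{\mathrm T}Ab$. The left side of (A.2) is then at least $\tau/2$. In both cases, $\|M-M'\|_*\ge d$.

*Entropy decreases.* Let $\mathcal H$ denote the entropy, and let $\mathcal H^*$ be its maximum at the parent. The quantum Pinsker inequality states that

$$\operatorname{tr}\{M_1(\log M_1-\log M_2)\}\ge\tfrac12\|M_1-M_2\|_*^2$$

for positive semidefinite matrices of trace one. Apply it with $M_2=(M+M')/2$, and with $M_1=M$ and $M_1=M'$ in turn. The parent's set is convex, so

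$$\mathcal H^*\ge\mathcal H\left(\frac{M+M'}2\right)\ge\frac{\mathcal H(M)+\mathcal H(M')}2+\frac{d^2}8.$$

Since $\mathcal H(M)\ge\mathcal H^*-d^2/8$, we obtain $\mathcal H(M')\le\mathcal H^*-d^2/8$.

*The path of $\beta_0$.* Suppose that every recorded solution has $F_{\widetilde E}(\beta_0)\ge2\delta$. From the root, follow the child whose $a$ is closest to $\beta_0^{\mathrm T}A\beta_0$ in Step 3, and the only child in Step 4. Evaluation at $\beta_0$ satisfies each added constraint with a constant margin.

Mix this evaluation with a small multiple of expectation under $N(0,I)$. The mixture makes $\widetilde Eq^2$ positive definite and retains half of each margin. Thus every set on the path contains a ball whose radius has polynomial bit length. The ellipsoid method solves Step 1 on such a set in polynomial time (Grötschel, Lovász and Schrijver (1988)). We use this bound as the time limit at all nodes. As usual, the inputs are represented with polynomially many bits.

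No node on the path is discarded. The path therefore reaches a nonempty set at a depth greater than $8d^{-2}\log(p^2+p+1)$. The maximum entropy there is negative, which is impossible.

Finally, the tree has bounded branching and depth $O(\log p)$, so it has at most $p^{C(\tau)}$ nodes. ∎

### A.6. Proofs of Lemma 5 and Theorem 2

For $\widetilde E,\widetilde E'\in\mathcal P$, write $\beta=\widetilde Eb$, $\rho=\widetilde Ebb^{\mathrm T}$, and $B=bb^{\mathrm T}-\rho$. Expanding the products and using Definition 1 gives

$$\widetilde E'\|b-\beta\|_2^2\le C,\qquad\|\widetilde E'(b-\beta)^{\otimes2}\|_1\le Ck,\qquad\|\widetilde E'\{(b-\beta)\otimes B\}\|_1\le Ck^{3/2},\tag{A.3}$$

$$\|\widetilde E'(B\otimes B)\|_*\le C,\qquad\sum_{j,l}\|\widetilde E'(B_{jl}B)\|_*\le Ck,\qquad\|\widetilde E'(B\otimes B)\|_1\le Ck^2.\tag{A.4}$$

*Few readings.* Put $\delta=\epsilon_0^2/(2K)$, where we may assume $\epsilon_0\le1$. Since $m\le2k$, we have $N_{k,m}\ge k^3/(2m)\ge k^2/4$. By (F2), Lemma 3, and (5.5), with probability at least $1-p^{-2}$, the bounds (5.1) hold at $\rho_0$ and

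$$\Big\|\frac1n\sum_iV_i\otimes(S_i-\Sigma_i)\Big\|_{\max}\le\frac\epsilon{k^{3/2}},\qquad\Big\|\frac1n\sum_iV_iV_i^{\mathrm T}-EVV^{\mathrm T}\Big\|_{\max}\le\frac1k.\tag{A.5}$$

In particular, $\|\widehat R(\beta_0,\rho_0)\|_{(k)}\le2\epsilon$, so the added constraint has the required margin.

By (A.3) and (A.5), replacing $S_i$ with $\Sigma_i$ in (5.3) changes $\widetilde E'F_{\widetilde E}$ by at most $C\epsilon$. The same bounds give $n^{-1}\sum_i\widetilde E'\{(b-\beta)^{\mathrm T}V_i\}^2\le C$. The Cauchy–Schwarz inequality, which holds for $\widetilde E'$ on polynomials of degree at most two, yields

$$\widetilde E'F_{\widetilde E}\le C\Big[\frac1n\sum_i\widetilde E'\{\operatorname{tr}(B\Sigma_i)\}^2\Big]^{1/2}+C\epsilon.$$

For small $\epsilon$, this proves (5.2) with $\tau=c\delta^2$, by taking $A=\Sigma_i/K$ for a suitable $i$.

Consider a recorded solution with $F_{\widetilde E}(\beta_0)<2\delta$, and put $u=\beta_0-\beta\in3\mathcal K$. The vector

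$$\widehat R(\beta,\rho)-\widehat R(\beta_0,\rho_0)=\widehat\Gamma u+\tfrac12\widehat T(\rho_0-\rho)$$

has $\|\cdot\|_{(k)}$ norm at most $5\epsilon$. By (4.1) and (5.1),

$$\frac{\epsilon_0^2}K>F_{\widetilde E}(\beta_0)=-u^{\mathrm T}\widehat T(\rho_0-\rho)\ge\frac{2\|u\|_2^2}K-62\epsilon.$$

Hence $\|u\|_2\le\epsilon_0$ if $62\epsilon\le\epsilon_0^2/K$.

*Many readings.* Now $N_{k,m}=k^4/m^2$ and $k^2/m\le k$. Put $U_i^{(a)}=S_i^{(a)}-\Sigma_i$ for $a=1,2$. Given $(X_i,\Sigma_i)$, these two matrices are centered and independent. By (F2), (F3), and (5.5), with probability at least $1-p^{-4}$,

$$\Big\|\frac1n\sum_i\Sigma_i\otimes\Sigma_i-E(\Sigma\otimes\Sigma)\Big\|_{\rm op}\le C\sqrt{\frac{\log p}n}\le\epsilon,$$

$$\max_{a,j,l}\Big\|\frac1n\sum_iU_{i,jl}^{(a)}\Sigma_i\Big\|_{\rm op}\le C\sqrt{\frac{\log p}{nm}}\le\frac\epsilon k,$$

$$\Big\|\frac1n\sum_iU_i^{(1)}\otimes U_i^{(2)}\Big\|_{\max}\le C\sqrt{\frac{\log p}{nm^2}}\le\frac\epsilon{k^2}.$$

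Expand $S_i^{(1)}\otimes S_i^{(2)}$ in (5.4), and pair these three bounds with the three bounds in (A.4). Uniformly over $\widetilde E,\widetilde E'\in\mathcal P$,

$$\left|\widetilde E'F_{\widetilde E}-E\widetilde E'\{\operatorname{tr}(B\Sigma)\}^2\right|\le C\epsilon,\tag{A.6}$$

where $E$ averages over a new area. If $C\epsilon\le\delta/2$, then (5.2) holds with $\tau=\delta/(2K^2)$.

Take the first recorded solution with $F_{\widetilde E}(\beta_0)<2\delta$. Applying (A.6) with $\widetilde E'$ equal to evaluation at $\beta_0$ gives

$$E[\operatorname{tr}\{(\rho_0-\rho)\Sigma\}]^2\le3\delta.$$

Thus $\|T(\rho_0-\rho)\|_2\le C\sqrt\delta$. This $\rho$ is independent of the fresh areas. Lemma 3 gives $\|\widetilde\beta(\rho)-\beta_0\|_2^2\le C(\epsilon+\sqrt\delta)$ with conditional probability at least $1-p^{-4}$. Choosing first $\delta$ and then $\epsilon$ small proves Lemma 5.

For Theorem 2, condition on the list and apply Lemma 2 to the remaining areas. We have $\log|\mathcal B|\le C\log p$, and the total failure probability is at most $2p^{-2}\le p^{-1}$. ∎

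### A.7. Proof of Lemma 6

In (6.1), $X$ is sub-Gaussian with mean zero and covariance $I$, and $I\preceq\Sigma\preceq6I$. Write $\beta=av+w$ with $w\perp v$. Then

$$\eta(\beta)-\eta(v)=xa(1-a)+w^{\mathrm T}G+\tfrac12\sigma(\|\beta\|_2^2-1),$$

and its variance is

$$a^2(1-a)^2+\|w\|_2^2+\tfrac1{16}(\|\beta\|_2^2-1)^2.$$

If $|a|\ge1/2$, this is at least $\|\beta-v\|_2^2/4$. If $|a|<1/2$, then either $\|w\|_2^2\ge1/2$ or $\|\beta\|_2^2\le3/4$, and the variance is at least $1/256$. Since $\|\beta-v\|_2^2\le9$, (C3) follows.

Next, $E(YW)=0$ and $E(Y\Sigma)/EY\preceq4I$. After minimizing over $\alpha$, the loss $\mathcal L$ is an increasing affine function of

$$\log Ee^{\beta^{\mathrm T}Z_1}-\frac{\beta^{\mathrm T}E(Y\Sigma)\beta}{2EY}.$$

At zero, the gradient vanishes. The Hessian there is at least $I/2$, because $\operatorname{cov}(Z_1)=9I/2$.

Finally, the pooled corrected loss equals

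$$e^\alpha E\exp\{\beta^{\mathrm T}X+\beta^{\mathrm T}(\Sigma-E\Sigma)\beta/(2m)\}-\alpha EY.$$

The exponent has mean zero, and it is nonconstant when $\beta\ne0$. Jensen's inequality proves the last claim. ∎

### A.8. Proof of Theorem 3

*One area.* The pair $(\sigma,Y)$ has the same law under $P_v$ and $Q$. Under both, $Y$ is independent of the readings given $\sigma$. We may treat $\sigma$ as observed.

Put $g_0=W/\sqrt{1+\sigma/m}$, and let $g_1,\ldots,g_{m-1}$ be orthonormal contrasts of the readings divided by $\sqrt\sigma$. Under $Q$, these are independent $N(0,I)$ vectors. Under $P_v$, only their components $\zeta_l=v^{\mathrm T}g_l$ change. Given $x$ and $\sigma$, these components are independent, with

$$\zeta_0\sim N\left(x\sqrt{\frac m{m+\sigma}},\ \frac{\sigma-2x}{m+\sigma}\right),\qquad\zeta_l\sim N\left(0,\ 1-\frac{2x}\sigma\right)\quad(l\ge1).\tag{A.7}$$

Let $h_j$ be the orthonormal Hermite polynomials. For $\mathbf j=(j_0,\ldots,j_{m-1})$, put

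$$a_{\mathbf j}(\sigma)=E\Big\{\prod_lh_{j_l}(\zeta_l)\ \Big|\ \sigma\Big\},\qquad w_d=E\sum_{|\mathbf j|=d}a_{\mathbf j}(\sigma)^2.$$

After averaging over $x$, the vector $\zeta$ has mean zero and identity covariance for each $\sigma$. Hence $w_0=1$ and $w_1=w_2=0$.

For $\xi\sim N(\mu,s)$, we have

$$\sum_jEh_j(\xi)\,\frac{t^j}{\sqrt{j!}}=\exp\{\mu t+(s-1)t^2/2\}.$$

For $\zeta_0$, we have $|\mu|\le1$ and $0<s\le1$. Cauchy's estimate on $|t|=\sqrt j$ gives $|E\{h_j(\zeta_0)\mid x,\sigma\}|\le e^{3j/2}$. For $l\ge1$, the same formula gives

$$\sum_j[E\{h_j(\zeta_l)\mid x,\sigma\}]^2z^j=(1-4z^2/\sigma^2)^{-1/2}.$$

The $(m-1)$th power of this series contains only even powers of $z$, and its coefficient of $z^{2i}$ is at most $m^i$. Jensen's inequality over $x$ now yields $w_d\le C^dm^{\lfloor d/2\rfloor}$.

Define $\chi(z)=\sum_{d\ge3}w_dz^d$. The assumption $nD^4\le cN_{k,m}$ implies $m(D/k)^2\le\sqrt c$. For small $c$, summing the odd and even terms separately gives

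$$\chi(D/k)\le C\{m(D/k)^3+m^2(D/k)^4\}\le CD^4/N_{k,m}.\tag{A.8}$$

The conditional Hermite generating function of $(g_0,\ldots,g_{m-1})$ under $P_v$ is

$$\sum_{\mathbf j}a_{\mathbf j}(\sigma)\prod_l\frac{(v^{\mathrm T}t_l)^{j_l}}{\sqrt{j_l!}}.$$

Use the inner product in which the normalized monomials $t^\nu/\sqrt{\nu!}$ are orthonormal. In it, $\langle(u^{\mathrm T}t)^j,(v^{\mathrm T}t)^j\rangle=j!(u^{\mathrm T}v)^j$. Consequently, the multivariate Hermite polynomials $h_\nu$ of one area satisfy

$$E\sum_{|\nu|=d}E_{P_u}(h_\nu\mid\sigma)\,E_{P_v}(h_\nu\mid\sigma)=w_d(u^{\mathrm T}v)^d.\tag{A.9}$$

*Part (i).* Expand $f$ in Hermite polynomials, conditionally on all $\sigma_i$ and $Y_i$. By the Cauchy–Schwarz inequality, (A.9), and independence of the areas,

$$|E_Pf-E_Qf|^2\le\operatorname{var}_Q(f)\sum_{d=1}^Dc_d\,E(u^{\mathrm T}v)^d.$$

Here $u$ and $v$ are independent uniform directions of the form in (6.1), and $c_d\ge0$ is the coefficient of $z^d$ in $\{1+\chi(z)\}^n$.

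The overlap $k\,u^{\mathrm T}v$ is hypergeometric. Its $j$th factorial moment is at most $(k^2/p)^j\le1$. Its $d$th moment is therefore at most the number of partitions of a $d$-element set, which is at most $d^d$. Thus $E(u^{\mathrm T}v)^d\le(D/k)^d$ for $d\le D$. By (A.8), the sum is at most

$$\{1+\chi(D/k)\}^n-1\le CnD^4/N_{k,m}.$$

*Part (ii).* Put $u=\widehat\beta/\|\widehat\beta\|_2$, with an arbitrary unit vector if $\widehat\beta=0$. In a fresh area, $(u^{\mathrm T}W)(u^{\mathrm T}Su)$ has bounded variance. Its mean is zero under $Q$ and $-2(u^{\mathrm T}v)^3$ under $P_v$.

If $\|\widehat\beta-v\|_2\le1/2$, then $u^{\mathrm T}v\ge\sqrt3/2$, so the latter mean is below $-1$. Reject $Q$ when the average over $n'$ fresh areas is below $-1/2$. Chebyshev's inequality gives the error bound.

*Part (iii).* Choose a prime $q\in[k,2k]$. Consider the graphs, over $k$ fixed arguments, of the polynomials of degree less than $D$ over the field with $q$ elements. These are $k$-element subsets of a set of size $kq\le p$. Since $D\le k/2$, they give at least $k^D$ directions, and distinct directions satisfy $0\le u^{\mathrm T}v<D/k$. In particular, $\|u-v\|_2>1$.

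Let $L_v$ be the one-area likelihood ratio of $P_v$ to $Q$. The likelihood ratio of $N(\mu,s)$ to $N(0,1)$ has second moment $\{s(2-s)\}^{-1/2}\exp\{\mu^2/(2-s)\}$ for $0<s<2$. By (A.7) and convexity, $E_QL_v^2\le C^m$. For distinct directions, Parseval's identity, (A.8), and (A.9) give

$$E_Q\{(L_u-1)(L_v-1)\}=\chi(u^{\mathrm T}v)\le1/(2n).$$

Fix a query $\phi$, and let $\mathcal A$ be the set of directions with $E_{P_v}\phi-E_Q\phi>n^{-1/2}$. The Cauchy–Schwarz inequality gives

$$\frac{|\mathcal A|^2}n\le E_Q\Big\{\sum_{v\in\mathcal A}(L_v-1)\Big\}^2\le|\mathcal A|C^m+\frac{|\mathcal A|^2}{2n}.$$

Hence $|\mathcal A|\le2nC^m$. The same bound holds for $-\phi$.

Let the oracle answer $E_Q\phi$ whenever this is a valid answer. Fix the algorithm's random choices, and suppose that it makes at most $J$ queries. It receives the same answers, and so returns the same vector, for all but $4JnC^m$ of the directions. That vector is within $1/2$ of at most one direction.

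Averaging over the random choices and the directions bounds the success probability by $(1+4JnC^m)/k^D$. Since $k^D\ge4$ for small $c$, part (iii) follows after increasing $C$. ∎
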